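# Sharp orders of convergence of a Gauss–Newton-like method for strongly semismooth equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gauss–Newton-like method of Wang and Wang adds to $J_k^{\mathrm T}J_k$ a rank-one matrix derived from a rational model. It is q-quadratically convergent at regular zeros of smooth systems, and its extension to nonsmooth systems was left open. We prove that it converges locally and q-superlinearly at any semismooth zero where all generalized Jacobians have full column rank. If the zero is also strongly semismooth, the q-order is at least $5/4$ and the r-order is at least $\tau=((5+\sqrt{21})/2)^{1/4}=1.47949\ldots$. With two or more unknowns both numbers are sharp, although the classical method keeps order two. A planar piecewise quadratic system attains $5/4$ on an open set of initial points. The worst-case r-order $\tau$ cannot be raised by any deterministic choice of the two free vectors of the model that obeys a uniform angle condition.

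**Key words:** Rational approximation model, Gauss–Newton method, semismooth equations, order of convergence, lower bound

## 1. Introduction

This paper concerns the system

$$F(x)=0, \tag{1.1}$$

where $F:D\subset\mathbb R^n\to\mathbb R^m$, $m\ge n$, is locally Lipschitz on an open set $D$ and has a zero $x_*$. Norms are Euclidean, and $\partial F$ is the generalized Jacobian of Clarke [1]. For a sequence tending to $x_*$, put $e_k=\|x_k-x_*\|$. Its *q-order* is at least $p$ if $e_{k+1}=O(e_k^p)$, and its *r-order* is $\liminf_k(\log(1/e_k))^{1/k}$.

Nonsmooth systems arise from complementarity problems and from equations with absolute values. In [7], Qi and Sun proved that Newton's method with generalized Jacobians is q-superlinear at a regular semismooth zero, and q-quadratic if the zero is strongly semismooth. Methods that reuse earlier function values are harder to analyze, because consecutive iterates may lie on different smooth pieces. In [6], Potra, Qi and Sun proved superlinear convergence of the secant method for scalar semismooth equations, and treated two classes of composite systems. Quasi-Newton methods for a structured class of nonsmooth systems were studied in [9]. In [3], the golden ratio was obtained as the order of a secant method that uses piecewise linear models.

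Another way to reuse a function value is to fit a rational model, as in the conic methods of Davidon [2]. Saheya et al. [8] did this for square systems. Wang and Wang [10] extended their iteration to $m\ge n$, obtaining a method called NGNL, and proved q-quadratic convergence for smooth $F$. Their model contains two free vectors, which they fix in a simple way. They close by asking how the model is best chosen and how the method extends to nonsmooth problems. We know of no earlier convergence result for this iteration at a nondifferentiable zero.

We determine how much of their convergence theorem survives at a regular, strongly semismooth zero. For $n\ge2$, the worst-case q-order of NGNL is exactly $5/4$, and its worst-case r-order is exactly

$$\tau=\kappa^{1/4}=1.47949\ldots,\qquad \kappa=\frac{5+\sqrt{21}}2 .$$

Among deterministic choices of the free vectors that satisfy a uniform angle condition, the choice in [10] has the best worst-case r-order. Another natural choice can converge only linearly.

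The closest earlier analysis is [6], from which we take the idea of following the side of the zero on which each iterate falls. A system has no such sides, but we show that successive errors of NGNL are nearly collinear whenever the rank-one term dominates the error.

Section 2 describes the method. Section 3 proves the convergence estimates, and Section 4 shows that they are sharp. The last two sections discuss the results.

## 2. Description of the method

Write $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$. The model of [8, 10] is

$$F(x_k+s)\approx F_k+\frac{J_ks}{1+a_k^{\mathrm T}s}.$$

Interpolation at $x_{k-1}$, tested against a vector $z_k\in\mathbb R^m$, leads to the family [10, (2.10)]

$$a_k=c_k\frac{p_k}{p_k^{\mathrm T}s_{k-1}},\qquad c_k=\frac{z_k^{\mathrm T}(y_{k-1}-J_ks_{k-1})}{z_k^{\mathrm T}y_{k-1}}, \tag{2.1}$$

where $p_k\in\mathbb R^n$. We use the iteration [10, (2.5)], with a generalized Jacobian in place of the Jacobian.

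**Algorithm 2.1**

*Step 0.* Choose $x_0$. Put $a_0=0$ and $k=0$.

*Step 1.* Stop if $F_k=0$. Otherwise take any $J_k\in\partial F(x_k)$.

*Step 2.* If $k\ge1$, choose $z_k,p_k$ and form $a_k$ by (2.1).

*Step 3.* Solve $(J_k^{\mathrm T}J_k+J_k^{\mathrm T}F_ka_k^{\mathrm T})s_k=-J_k^{\mathrm T}F_k$. Put $x_{k+1}=x_k+s_k$, increase $k$ by one, and return to Step 1.

**NGNL** is the choice $z_k=y_{k-1}$, $p_k=s_{k-1}$. More generally, consider a deterministic rule that assigns nonzero vectors $z_k,p_k$ to each history $(x_j,F_j,J_j)_{j\le k}$ with $s_{k-1},y_{k-1}\neq0$. We call it *admissible* if, for some fixed $\alpha>0$,

$$|z_k^{\mathrm T}y_{k-1}|\ge\alpha\|z_k\|\|y_{k-1}\|,\qquad |p_k^{\mathrm T}s_{k-1}|\ge\alpha\|p_k\|\|s_{k-1}\|. \tag{2.2}$$

This is a uniform version of the requirement that the denominators in (2.1) be nonzero. NGNL is admissible with $\alpha=1$.

From now on we translate $x_*$ to $0$. For $J_k$ of rank $n$, let $J_k^+=(J_k^{\mathrm T}J_k)^{-1}J_k^{\mathrm T}$ and define

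$$d_k=-J_k^+F_k,\qquad \nu_k=x_k+d_k=J_k^+(J_kx_k-F_k),\qquad \theta_k=-a_k^{\mathrm T}d_k .$$

Thus $\nu_k$ is the point that a classical Gauss–Newton step would reach. The matrix in Step 3 equals $J_k^{\mathrm T}J_k(I-d_ka_k^{\mathrm T})$. It is nonsingular when $\theta_k\ne-1$, and then $s_k=d_k/(1+\theta_k)$. Hence

$$x_{k+1}=\lambda_kx_k+(1-\lambda_k)\nu_k,\qquad \lambda_k=\frac{\theta_k}{1+\theta_k}. \tag{2.3}$$

The proof in [10] rests on the boundedness of $a_k$. At a nondifferentiable zero, $\|a_k\|$ can be of order $1/e_{k-1}$, so a different argument is needed.

## 3. Convergence analysis

This section treats NGNL under the following hypothesis.

**Assumption 3.1** *The map $F$ is directionally differentiable at its zero $0$, with $G=F'(0;\cdot)$. There are a ball $N$ about $0$, a constant $\Lambda\ge1$, and a positive nondecreasing function $\omega$ with $\omega(0+)=0$, such that for all $x\in N$ and $J\in\partial F(x)$:*

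(1) *$J$ has rank $n$, $\|J\|\le\Lambda$ and $\|J^+\|\le\Lambda$;*

(2) $\|F(x)-G(x)\|+\|Jx-G(x)\|\le\omega(\|x\|)\|x\|$.

Condition (1) holds on some ball whenever every matrix in $\partial F(0)$ has rank $n$. Condition (2) is semismoothness at $0$, and *strong* semismoothness means that $\omega(t)=Kt$ can be taken; see [7].

The map $G$ is positively homogeneous and $\Lambda$-Lipschitz. Conditions (1) and (2) give $\|G(x)\|\ge\|x\|/\Lambda$, so $0$ is an isolated zero. Put

$$u_k=x_k/e_k,\qquad r_k=e_{k+1}/e_k,\qquad \omega_k=\omega(e_k),\qquad t^\pm=\max\{\pm t,0\}.$$

In this section, constants depend only on $N$, $\Lambda$ and $\omega$, and $C$ may change from line to line. The assumption gives

$$\|\nu_k\|\le\Lambda\omega_ke_k. \tag{3.1}$$

For $\|u\|=1$ and $0\le r\le r_*:=1/(2\Lambda^2)$, define

$$h(u,r)=\frac{(G(u)-rG(-u))^{\mathrm T}(G(u)+G(-u))}{\|G(u)-rG(-u)\|^2}.$$

The denominator lies between two positive constants. Thus $h$ is bounded, and it is Lipschitz in $u$ uniformly in $r$.

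**Lemma 3.2** *There are $\delta\in(0,1)$ and $C_0$ with the following property. If $k\ge1$, $0<e_{k-1}\le\delta$, $|\theta_{k-1}|\le\delta$ and $x_k\ne0$, then $e_k\le e_{k-1}/2$, the vector $a_k$ is well defined, and*

$$|\theta_k|\le C_0r_{k-1}, \tag{3.2}$$

$$\bigl|\theta_k-\theta_{k-1}^-\,h(u_{k-1},|\lambda_{k-1}|)\bigr|\le C_0\omega_{k-1}. \tag{3.3}$$

**Proof** We omit the index $k-1$. By (2.3) and (3.1),

$$x_k=\lambda x+O(\omega e). \tag{3.4}$$

For small $\delta$, we therefore have $e_k\le e/2$ and $|\lambda|\le r_*$. Since $G$ is Lipschitz, both $F_k$ and $J_kx_k$ equal $G(\lambda x)+O(\omega e)$. Using $\theta(\lambda-1)=-\lambda$, we obtain

$$s=(\lambda-1)x+O(\omega e),\qquad y=G(\lambda x)-G(x)+O(\omega e),$$

$$d_k=-x_k+O(\omega e)=\theta s+O(\omega e).$$

For small $\delta$, both $\|s\|$ and $\|y\|$ lie between $e/C$ and $Ce$. So $a_k$ is defined, $c_k=O(1)$ and $\|a_k\|=O(1/e)$. As $\|d_k\|=O(e_k)$, this proves (3.2). Moreover,

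$$\theta_k=-c_k\frac{s^{\mathrm T}d_k}{\|s\|^2}=-\frac{y^{\mathrm T}\,\theta(y-J_ks)}{\|y\|^2}+O(\omega). \tag{3.5}$$

Now $\theta J_ks=-J_kx_k+O(\omega e)=-G(\lambda x)+O(\omega e)$, and $(1+\theta)G(\lambda x)=G(\theta x)$. Therefore

$$\theta(y-J_ks)=G(\theta x)-\theta G(x)+O(\omega e)=\theta^-\bigl(G(x)+G(-x)\bigr)+O(\omega e).$$

If $\theta\ge0$, then (3.5) gives $\theta_k=O(\omega)$. If $\theta<0$, then $-y=e\,(G(u)-|\lambda|G(-u)+O(\omega))$, and (3.5) again gives (3.3). □

By (3.3), a value of $|\theta_k|$ well above $\omega_{k-1}$ requires $\theta_{k-1}<0$, which means that the preceding step was lengthened. The next lemma shows that such values cannot occur three times in a row.

**Lemma 3.3** *There is $C_1\ge C_0$ such that, if the hypotheses of Lemma 3.2 hold at $k$, $k+1$ and $k+2$, then some $j\in\{k,k+1,k+2\}$ satisfies*

$$|\theta_j|\le C_1\omega_{j-1}. \tag{3.6}$$

**Proof** Let $P=G(u)$, $R=G(-u)$, $S=P+R$ and $r,r'\in[0,r_*]$. From $P-rR=(1+r)P-rS$ and $R-r'P=(1+r')R-r'S$, we get

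$$\frac{\|P-rR\|^2}{1+r}h(u,r)+\frac{\|R-r'P\|^2}{1+r'}h(-u,r')=\Bigl(1-\frac r{1+r}-\frac{r'}{1+r'}\Bigr)\|S\|^2\ge0 .$$

The two weights on the left lie between positive constants. Consequently

$$h(u,r)^-\le C\,h(-u,r')^+. \tag{3.7}$$

We may assume that $|\theta_j|>C_0\omega_{j-1}$ for all three indices $j$. By (3.3), each number $\theta_{j-1}^-h(u_{j-1},|\lambda_{j-1}|)$ is then nonzero and has the sign of $\theta_j$. Hence $\theta_{k-1},\theta_k,\theta_{k+1}$ are negative, and so are $h(u_{k-1},|\lambda_{k-1}|)$ and $h(u_k,|\lambda_k|)$.

For nonzero vectors, $\bigl\|v/\|v\|-w/\|w\|\bigr\|\le2\|v-w\|/\|w\|$. Thus (3.4) yields

$$\|u_k+u_{k-1}\|\le C\omega_{k-1}/|\theta_{k-1}|.$$

The Lipschitz property of $h$ gives $h(-u_{k-1},|\lambda_k|)^+\le C\omega_{k-1}/|\theta_{k-1}|$. By (3.7), a bound of the same form holds for $|h(u_{k-1},|\lambda_{k-1}|)|$. Substitution in (3.3) proves (3.6) for $j=k$. □

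**Theorem 3.4** *Under Assumption 3.1 there are $\varepsilon,C>0$ such that NGNL is well defined whenever $e_0\le\varepsilon$. It either stops at $0$ or converges to $0$ q-superlinearly, and*

$$e_{k+1}\le C\,\omega(e_{k-3})\,e_k, \tag{3.8}$$

*where $e_i=e_0$ for $i<0$. If $\omega(t)=Kt$, then also*

$$e_{k+1}\le Ce_k^{5/4}, \tag{3.9}$$

$$e_k\le (Ce_0)^{\tau^k/5},\qquad C\varepsilon<1. \tag{3.10}$$

**Proof** Call $j\ge1$ a *reset* if (3.6) holds. Since $\theta_0=0$, the index $1$ is a reset by (3.3).

Let $k\ge1$. Suppose that $e_i\le\delta$ and $|\theta_i|\le\delta$ for all $i<k$, and that $x_k\ne0$. By Lemma 3.2, the errors are at least halved at each step up to $e_k$, and $\theta_k$ is defined. Let $j$ be the last reset not exceeding $k$. Lemma 3.3 gives $j\ge k-2$.

By (3.3), $|\theta_i|\le C(|\theta_{i-1}|+\omega_{i-1})$. Applying this at most twice, starting from (3.6), gives $|\theta_k|\le C\omega_{j-1}\le C\omega(\varepsilon)$. The constant does not depend on $k$, so $|\theta_k|\le\delta$ if $\varepsilon$ is small. This closes the induction. From (2.3) and (3.1), we now have

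$$r_k\le C\omega_{j-1}, \tag{3.11}$$

which proves (3.8) for $k\ge1$. For $k=0$, both (3.8) and (3.9) follow from (3.1).

Now let $\omega(t)=Kt$. By (3.2), $r_i\le C(|\theta_i|+e_i)\le Cr_{i-1}$ for $i\ge1$, because $e_i\le r_{i-1}$. The product

$$e_k=e_{j-1}\,r_{j-1}\cdots r_{k-1}$$

has at most four factors. Each is at least $r_k/C$, the first by (3.11). As $r_k\le1$, it follows that $r_k^4\le Ce_k$, which is (3.9).

To prove (3.10), fix $C\ge1$ such that (3.11) reads $e_{k+1}\le Ce_{j-1}e_k$. Take $\varepsilon<1/C$ and put $L_k=-\log(Ce_k)>0$. Then $L_{k+1}\ge L_k+L_{j-1}$. If $j$ and $j+g$ are consecutive resets, then $g\in\{1,2,3\}$ and, componentwise,

$$\begin{pmatrix}L_{j+g-1}\\L_{j+g}\end{pmatrix}\ge M_g\begin{pmatrix}L_{j-1}\\L_j\end{pmatrix},\qquad M_g=\begin{pmatrix}g-1&1\\g&1\end{pmatrix}. \tag{3.12}$$

We bound all products of these matrices by an invariant set, in the manner of [4]. Let

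$$v=(1,\kappa-3)^{\mathrm T},\qquad v'=\tau^{-3}(\kappa-1,\kappa)^{\mathrm T}=(1.1707\ldots,\,1.4794\ldots)^{\mathrm T}.$$

The following table gives their images. The two exact entries follow from $\tau^4=\kappa$ and $\kappa^2=5\kappa-1$. The other entries are rounded down.

| $g$ | $\tau^{-g}M_gv$ | $\tau^{-g}M_gv'$ |
|---|---|---|
| 1 | $(1.210,\ 1.886)$ | $v$ |
| 2 | $(1.275,\ 1.732)$ | $(1.210,\ 1.745)$ |
| 3 | $v'$ | $(1.179,\ 1.541)$ |

Every entry dominates $v$ or $v'$. Also $(L_0,L_1)^{\mathrm T}\ge\frac12L_0v$. By (3.12) and induction, at each reset $j$ the vector $(L_{j-1},L_j)^{\mathrm T}$ dominates $\frac12L_0\tau^{j-1}v$ or $\frac12L_0\tau^{j-1}v'$.

The second components of $v$ and $v'$ are at least $\tau$, so $L_j\ge\frac12L_0\tau^j$. Since $L_k$ increases and the last reset is at least $k-2$, we conclude that $L_k\ge\frac12L_0\tau^{k-2}\ge L_0\tau^k/5$. This proves (3.10). □

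## 4. Extremal examples

The first example shows that the exponent in (3.9) is sharp. We write $x=(\xi,\eta)^{\mathrm T}$ and $w_k=\eta_k/\xi_k$. The notation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

**Theorem 4.1** *The map*

$$F(\xi,\eta)=\begin{pmatrix}3\xi-2|\xi|+3|\eta|\\ 4\eta-\xi\eta\end{pmatrix}$$

*satisfies Assumption 3.1 with $\omega(t)=Kt$. There is $\varepsilon>0$ such that, from every initial point with $0<\xi_0\le\varepsilon$ and $\frac1{10}\le|w_0|\le\frac12$, NGNL visits only points where $F$ is differentiable, converges to $0$, and satisfies*

$$e_{4j+i}\asymp e_{4j}^{\,i+1}\qquad(j\ge0,\ \ i=1,2,3,4).$$

*In particular, $e_{4j+4}\asymp e_{4j+3}^{5/4}$, and the r-order is $5^{1/4}=1.4953\ldots$.*

**Proof** We have $F=G+H$, where $H(x)=(0,-\xi\eta)^{\mathrm T}$. On each open quadrant,

$$G(x)=A(x)x,\qquad A(x)=\begin{pmatrix}3-2\operatorname{sgn}\xi&3\operatorname{sgn}\eta\\0&4\end{pmatrix}.$$

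Every convex combination of these four matrices is nonsingular, and $G$ is piecewise linear and positively homogeneous. This gives Assumption 3.1 with $\omega(t)=Kt$. Write $A_k=A(x_k)$. Off the axes, $\nu_k=A_k^{-1}H(x_k)+O(e_k^3)$.

Call the index $k$ *good* if

$$0<\xi_k\le\varepsilon,\quad \tfrac1{10}\le|w_k|\le\tfrac12,\quad \tfrac18\le|w_{k+1}|\le\tfrac25,\quad w_kw_{k+1}<0,\quad \tfrac1{20}\le\xi_{k+1}/\xi_k^2\le1 .$$

Since $x_1=\nu_0=\frac14\xi_0^2(3|w_0|,-w_0)^{\mathrm T}+O(\xi_0^3)$, the index $0$ is good for small $\varepsilon$. We prove the asserted estimates for the four steps after any good index, and show that they end at another good index.

Renumber so that the good index is $0$. The iteration is invariant under a simultaneous change of sign of $\eta$ and of the second equation. We may therefore write $\xi=\xi_0$, $w=w_0>0$ and $w_1=-b$, with $\frac18\le b\le\frac25$.

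Suppose that $e_{k-1}=O(\xi)$ and $r_{k-1}\asymp\xi$, and that $x_{k-1},x_k$ are off the axes. Then $s_{k-1}$, $y_{k-1}$ and $d_k$ equal $-x_{k-1}$, $-G(x_{k-1})$ and $-x_k$, respectively, with relative errors $O(\xi)$. Also $J_k=A_k+O(\xi)$. If $x_{k-1}$ has direction $U+O(\xi)$, with $\|U\|\asymp1$, it follows that

$$\theta_k=-r_{k-1}\left(\frac{G(U)^{\mathrm T}(A_{k-1}-A_k)U}{\|G(U)\|^2}\,u_{k-1}^{\mathrm T}u_k+O(\xi)\right). \tag{4.1}$$

The second entry of $(A_{k-1}-A_k)U$ is zero. We apply (4.1) successively for $k=1,2,3$.

| $k$ | $U$ | direction of $x_k$ | first entry of $G(U)$ | first entry of $(A_{k-1}-A_k)U$ | sign of $u_{k-1}^{\mathrm T}u_k$ | sign of $\theta_k$ |
|---|---|---|---|---|---|---|
| 1 | $(1,w)$ | $(1,-b)$ | $1+3w$ | $6w$ | $+$ | $-$ |
| 2 | $(1,-b)$ | $(-1,b)$ | $1+3b$ | $6b-4$ | $-$ | $-$ |
| 3 | $(-1,b)$ | $(1,-b)$ | $3b-5$ | $6b-4$ | $-$ | $+$ |

In each row, the two first entries and $u_{k-1}^{\mathrm T}u_k$ are bounded away from zero. Hence $|\theta_k|\asymp\xi$. Since $e_k=O(\xi^2)$, formula (2.3) gives

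$$r_k\asymp\xi,\qquad u_{k+1}=(\operatorname{sgn}\theta_k)u_k+O(\xi),$$

which justifies the next row. Thus $e_i\asymp\xi^{i+1}$ for $i\le4$. With $U=(1,-b)^{\mathrm T}$, we also have $x_i=\xi_i(U+O(\xi))$ and $\xi_i>0$ for $i=3,4$.

The points $x_3,x_4$ lie in one quadrant, where $F$ is quadratic. So $y_3-J_4s_3=-H(s_3)$. With $A=A_4$, this gives

$$\theta_4=-\xi_4(\beta+O(\xi)),\qquad \beta=\frac{(AU)^{\mathrm T}H(U)}{\|AU\|^2}.$$

Here $AU=(1+3b,-4b)^{\mathrm T}$ and $H(U)=(0,b)^{\mathrm T}$. By (2.3),

$$\frac{x_5}{\xi_4^2}=A^{-1}\bigl(H(U)-\beta AU\bigr)+O(\xi)=\frac{b(1+3b)}{4(1+6b+25b^2)}\begin{pmatrix}3+25b\\1+3b\end{pmatrix}+O(\xi).$$

The leading vector has first entry in $[3b/4,b]$ and slope in $[\frac16,\frac14]$. As $w_4=-b+O(\xi)$ and $\xi_4\asymp\xi^5$, the index $4$ is good for small $\varepsilon$. □

The next theorem attains the smaller number $\tau$, and it applies to every admissible rule.

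**Theorem 4.2** *Let $m\ge n\ge2$, and fix an admissible rule. For every sufficiently small $\varepsilon>0$ there is a map $F$ with the following properties. It satisfies Assumption 3.1 on the unit ball with $\omega(t)=Kt$, where $K$ and $\Lambda$ are absolute constants. From $x_0=(\varepsilon,0,\ldots,0)^{\mathrm T}$, Algorithm 2.1 is well defined, visits only points near which $F$ is smooth, converges to $0$, and satisfies*

$$e_k\ge(\varepsilon/2)^{5\tau^k}\qquad(k\ge0). \tag{4.2}$$

**Proof** We give the construction for $m=n=2$. In general, append equations that set the other unknowns to zero, and $m-n$ identically zero equations. This only appends zero entries to $x_k,s_k,y_k,d_k$, and the estimates below are unchanged.

As in the resisting oracle arguments of [5], we first prescribe the data seen by the algorithm and then find a map that produces them.

*Step 1: the data.* Let $G(\xi,\eta)=(2\xi-|\xi|,\eta)^{\mathrm T}$ and $\gamma_k=2-\operatorname{sgn}\xi_k$. Let $\sigma_k=1,0,0,-1$ for $k\equiv0,1,2,3\pmod4$, respectively. Prescribe

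$$F_k=G(x_k),\qquad J_0=\begin{pmatrix}1-\varepsilon&0\\0&1\end{pmatrix},\qquad J_k=\begin{pmatrix}\gamma_k-\sigma_kw_k&\sigma_k\\ \xi_k&1\end{pmatrix}\quad(k\ge1). \tag{4.3}$$

Put $\rho_k=\xi_{k+1}/\xi_k$ for $k\ge0$, and $\xi_i=\varepsilon$ for $i<0$. Write $a\approx_p b$ if $|a/b-1|\le p$. We claim that

$$\rho_k\approx_{0.1}\begin{cases}-\xi_{k-1},&k\equiv0,\\ 2\rho_{k-1},&k\equiv1,\\ -\frac23\rho_{k-1},&k\equiv2,\\ \xi_{k-1},&k\equiv3,\end{cases} \tag{4.4}$$

and that

$$w_{k+1}-w_k\approx_{0.05}\xi_k/\rho_k\qquad(k\ge1). \tag{4.5}$$

We have $x_1=(-\varepsilon^2/(1-\varepsilon),0)^{\mathrm T}$. So (4.4) holds for $k=0$, and $w_0=w_1=0$. Let $k\ge1$ and assume the claims for all smaller indices. Implied constants in this step depend only on $\alpha$.

By (4.4), for $0\le j\le k$ the number $\xi_j$ is negative exactly when $j\equiv1$. Also $|\rho_j|\le3|\xi_{j-3}|\le\frac14$ for $j<k$. Hence $|\xi_j|\le4^{-j}\varepsilon$ for $j\le k$, and $\sum_{j<k}|\rho_j|=O(\varepsilon)$. Since $\xi_j=\xi_{j-1}\rho_{j-1}$, (4.4) gives

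$$|\xi_j/\rho_j|=O(|\xi_{j-1}|+|\rho_{j-1}|)\qquad(1\le j<k).$$

Summing (4.5), we obtain $w_j=O(\varepsilon)$ for all $j\le k$.

From (4.3), $\det J_k=\gamma_k+O(\varepsilon)$ and $J_kx_k-F_k=(0,\xi_k^2)^{\mathrm T}$. Direct calculation gives

$$\nu_k=\frac{\xi_k^2}{\det J_k}\begin{pmatrix}-\sigma_k\\ \gamma_k-\sigma_kw_k\end{pmatrix},\qquad y_{k-1}-J_ks_{k-1}=\xi_{k-1}\begin{pmatrix}\beta_k\\ \xi_k(1-\rho_{k-1})\end{pmatrix},$$

where $\beta_k=\gamma_k-\gamma_{k-1}-\sigma_k(w_k-w_{k-1})$.

For $k\equiv1$ we have $\beta_k=2$, and for $k\equiv2$ we have $\beta_k=-2$. For $k\equiv3,0$, (4.5) gives $\beta_k\approx_{0.05}-\sigma_k\xi_{k-1}/\rho_{k-1}$. In every case $\xi_k/\beta_k=O(\varepsilon)$. With $E=(1,0)^{\mathrm T}$, each of the four vectors

$$\frac{s_{k-1}}{-\xi_{k-1}},\qquad \frac{d_k}{-\xi_k},\qquad \frac{y_{k-1}}{-\gamma_{k-1}\xi_{k-1}},\qquad \frac{y_{k-1}-J_ks_{k-1}}{\beta_k\xi_{k-1}}$$

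therefore equals $E+O(\varepsilon)$. By (2.2), $|z_k^{\mathrm T}E|\ge\frac\alpha2\|z_k\|$ and $|p_k^{\mathrm T}E|\ge\frac\alpha2\|p_k\|$ for small $\varepsilon$. Whatever vectors the rule selects, (2.1) now gives

$$\theta_k=\frac{\beta_k\rho_{k-1}}{\gamma_{k-1}}\,(1+O(\varepsilon)).$$

In particular, $\theta_k=O(\varepsilon)$ and $\xi_k/\theta_k=O(\varepsilon)$. So the step is defined, and (2.3) gives $\rho_k=\theta_k(1+O(\varepsilon))$. Inserting the values of $\beta_k$ and $\gamma_{k-1}$ proves (4.4) for small $\varepsilon$. Formula (2.3) also gives

$$\eta_{k+1}-w_k\xi_{k+1}=\frac{\gamma_k\xi_k^2}{(1+\theta_k)\det J_k}=\xi_k^2(1+O(\varepsilon)).$$

Division by $\xi_{k+1}$ proves (4.5). The induction is complete, and $x_k\to0$.

*Step 2: the lower bound.* By (4.4), the numbers $|\rho_{4j}|$, $|\rho_{4j+1}|$ and $|\rho_{4j+2}|$ are at least $|\xi_{4j-1}|/2$, and $|\rho_{4j+3}|\ge|\xi_{4j+2}|/2$. With $\ell_k=\log(2/|\xi_k|)$, this yields

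$$\begin{pmatrix}\ell_{4j+3}\\ \ell_{4j+4}\end{pmatrix}\le M_1M_3\begin{pmatrix}\ell_{4j-1}\\ \ell_{4j}\end{pmatrix}.$$

The table in Section 3 shows that $M_1M_3v=\kappa v$. Since $(\ell_{-1},\ell_0)^{\mathrm T}\le\ell_0v$, we get $\ell_{4j-1}\le\ell_0\tau^{4j}$. Monotonicity then gives $\ell_k\le\ell_0\tau^{k+4}\le5\ell_0\tau^k$, which implies (4.2).

*Step 3: the map.* Fix $\psi\in C^\infty(\mathbb R)$ with support in $(-\frac12,\frac12)$, $\psi(0)=0$ and $\psi'(0)=1$. With $t_k=\xi/\xi_k-1$, define

$$B_0(x)=\begin{pmatrix}-\varepsilon^2\psi(t_0)\\0\end{pmatrix},\qquad B_k(x)=\xi_k^2\begin{pmatrix}\sigma_k\,\psi'(t_k)\,\psi\bigl((\eta-w_k\xi)/\xi_k^2\bigr)\\ \psi(t_k)\end{pmatrix}\quad(k\ge1).$$

Put $F=G+\sum_{k\ge0}B_k$. The strips $|t_k|<\frac12$ are disjoint because $|\xi_{k+1}|\le|\xi_k|/4$. Thus $F$ is smooth for $\xi\neq0$, and its value and derivative at $x_k$ are those in (4.3). As the rule is deterministic, the algorithm applied to $F$ generates the sequence of Step 1.

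In the $k$th strip we have, with absolute constants,

$$B_k(x)=O(\xi^2),\qquad B_k'(x)=\chi_k(x)\begin{pmatrix}-w_k&1\\0&0\end{pmatrix}+O(|\xi|).$$

Here $\chi_k$ is uniformly bounded and vanishes unless $|\eta-w_k\xi|\le\xi_k^2$. It follows that $F$ is Lipschitz and $F(x)-G(x)=O(\xi^2)$. For $\xi\ne0$, it also follows that

$$F'(x)x-G(x)=O(\|x\|^2),\qquad F'(x)=\begin{pmatrix}\gamma+O(\varepsilon)&O(1)\\O(\varepsilon)&1\end{pmatrix},\quad 1\le\gamma\le3 .$$

The term $|\xi|$ makes $F$ nondifferentiable at every point with $\xi=0$. So all generalized Jacobians are convex combinations of limits of the displayed matrices, and they inherit both estimates. For small $\varepsilon$, this verifies Assumption 3.1 with absolute $K$ and $\Lambda$. □

**Corollary 4.3** *Let $m\ge n\ge2$. Under Assumption 3.1 with $\omega(t)=Kt$, the worst-case local q-order of NGNL is $5/4$ and its worst-case local r-order is $\tau$. No admissible rule guarantees an r-order above $\tau$ on a ball whose radius is independent of $F$ for given $N$, $\Lambda$ and $K$.*

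**Proof** Combine Theorems 3.4, 4.1 and 4.2, appending equations to the system of Theorem 4.1 as in the last proof. □

An admissible rule can do much worse than NGNL.

**Example 4.4** Let $p_k=s_{k-1}$. Take $z_k=J_ks_{k-1}$ whenever this vector is nonzero and satisfies (2.2) with $\alpha=\frac14$, and take $z_k=y_{k-1}$ otherwise. Consider

$$F(x)=(x-x^2,\ x,\ |x|)^{\mathrm T},\qquad x\in\mathbb R,$$

which satisfies Assumption 3.1 with $\omega(t)=Kt$. We show that $x_{k+1}/x_k\to-\frac13$ from every sufficiently small $x_0>0$.

First, $x_1=-x_0^2/3+O(x_0^3)$. Suppose that $x_k=-rx_{k-1}$ with $0<r\le\frac12$. Put $P_\pm=(1,1,\pm\operatorname{sgn}x_k)^{\mathrm T}$. Then

$$J_k=P_++O(e_k),\qquad s_{k-1}=-(1+r)x_{k-1},\qquad y_{k-1}=-x_{k-1}\bigl(rP_++P_-+O(e_{k-1})\bigr).$$

The cosine of the angle between $J_ks_{k-1}$ and $y_{k-1}$ is at least $\frac13-O(e_{k-1})$, so $z_k=J_ks_{k-1}$. Hence $c_k=-2/(1+3r)+O(e_{k-1})$, and (2.3) gives

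$$\frac{x_{k+1}}{x_k}=-\frac{2r}{1+2r+3r^2}\,(1+O(e_{k-1})).$$

The fraction lies in $(0,0.37)$. By induction, the signs alternate and $r_k\le\frac12$ for all $k$.

The numbers $R_k=1/r_k$ satisfy $R_k=\Phi(R_{k-1})(1+O(e_{k-1}))$, where $\Phi(R)=R/2+1+3/(2R)$. Now $\Phi(3)=3$ and $|\Phi'|\le\frac12$ on $[2,\infty)$. Therefore $|R_k-3|\le\frac34|R_{k-1}-3|+O(e_{k-1})$, and $R_k\to3$.

## 5. Results and discussion

1. By (3.1), the classical Gauss–Newton method is q-quadratic on every example of Section 4. The loss of order is thus caused by the rank-one correction. In Theorem 4.1, four steps of NGNL raise the error to the power $5$, while four classical steps raise it to a power of at least $16$, up to constant factors.

2. The choice $z_k=y_{k-1}$ matters for nonsmooth systems. It produces the inequality (3.7), which forces a reset among any three consecutive steps. Example 4.4 shows that superlinear convergence can fail with another choice.

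3. Theorem 4.2 needs some restriction such as (2.2). If $y_{k-1}$ and $y_{k-1}-J_ks_{k-1}$ are linearly independent, one may take $z_k$ orthogonal to the second vector but not to the first. Then $a_k=0$, and the step is the classical one.

4. A safeguard restores order two. Fix $M>0$ and replace $a_k$ by $0$ whenever $\|a_k\|>M$. Then $\theta_k=O(e_k)$, so (2.3) and (3.1) give local q-quadratic convergence under Assumption 3.1 with $\omega(t)=Kt$. Under the smooth hypotheses of [10], the vectors $a_k$ are bounded near the zero, so for large $M$ the safeguard is inactive there.

## 6. Conclusion

The method of [10] remains locally and superlinearly convergent at regular semismooth zeros, but its quadratic rate does not extend to strongly semismooth ones. With at least two unknowns, the sharp replacements are the q-order $5/4$ and the r-order $((5+\sqrt{21})/2)^{1/4}$. No admissible choice of the free vectors improves this worst-case r-order.

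Two questions remain. The map in Theorem 4.2 depends on the initial point and contains infinitely many local modifications. For piecewise quadratic systems with finitely many pieces, our results only place the worst-case r-order of NGNL between $1.4794$ and $1.4954$. Also, Theorem 3.4 holds for $n=1$, but we have not determined the sharp orders in that case.

## References

[1] Clarke FH. Optimization and Nonsmooth Analysis. New York, NY, USA: Wiley, 1983.

[2] Davidon WC. Conic approximations and collinear scalings for optimizers. SIAM Journal on Numerical Analysis 1980; 17: 268-281.

[3] Griewank A, Streubel T, Lehmann L, Radons M, Hasenfelder R. Piecewise linear secant approximation via algorithmic piecewise differentiation. arXiv:1701.04368, 2017.

[4] Guglielmi N, Protasov V. Exact computation of joint spectral characteristics of linear operators. Foundations of Computational Mathematics 2013; 13: 37-97.

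[5] Nemirovsky AS, Yudin DB. Problem Complexity and Method Efficiency in Optimization. New York, NY, USA: Wiley, 1983.

[6] Potra FA, Qi L, Sun D. Secant methods for semismooth equations. Numerische Mathematik 1998; 80: 305-324.

[7] Qi L, Sun J. A nonsmooth version of Newton's method. Mathematical Programming 1993; 58: 353-367.

[8] Saheya B, Chen GQ, Sui YK, Wu CY. A new Newton-like method for solving nonlinear equations. SpringerPlus 2016; 5: 1269.

[9] Sun D, Han J. Newton and quasi-Newton methods for a class of nonsmooth equations and related problems. SIAM Journal on Optimization 1997; 7: 463-480.

[10] Wang H, Wang Q. A new Gauss–Newton-like method for nonlinear equations. Turkish Journal of Mathematics 2021; 45: 264-280.
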